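# Service Tiers in Large On-Demand Markets: Exact Profit Asymptotics with Employees and Contractors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An on-demand platform must decide how many service tiers to sell and whether to staff them with employees or contractors. We study both decisions in the single-server queueing model of Lu, Weng, and Xiao (2024), where customers have a common service value and private waiting costs uniform on $[0,1]$. The provider may run $m$ first-come-first-served lines under any steady-state dynamic mechanism, and contractors respond to wages instantly. For fixed $m$ and a large market of size $\Lambda$ that is worth serving in full, we determine the smallest profit loss relative to the fluid benchmark, including its leading constant. With employees alone, the loss has order $\Lambda^{1/(m+1)}$. With a contractor pool that is proportional to the market and not exhausted, it has order $\Lambda^{1/(2m+1)}$. Thus $m$ tiers with contractors achieve the same order of loss as $2m$ tiers without them. Posted prices with fully disclosed queues attain both constants. When the order of service is unrestricted, the two losses are $2\ln\Lambda+O(1)$ and $\ln\Lambda+O(1)$.

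**Key words:** on-demand workforce, service proliferation, dynamic mechanism design, priority queues, heavy traffic

## 1. Introduction

A delivery or ride-hailing platform has two ways to absorb a random burst of demand without turning customers away. It can raise pay to bring contractors online, or it can let the backlog build up among customers who have accepted slower service at a discount.

Lu, Weng, and Xiao (2024), hereafter LWX, bring the choice of workforce and the choice of services into one model. Their service provider (SP) sells at most two services, runs a separate queue for each workforce, and holds prices and wages fixed. They characterize when each workforce should be used. They leave open how waiting-time information should be disclosed and how disclosure affects the value of a blended workforce.

To value a tier or a workforce, one needs to know what the best mechanism can do with it. That mechanism may move capacity between lines, reprice them continually, and remember every waiting customer's report. Its state space has unbounded dimension.

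### 1.1. Our Approach and Contributions

We keep the customers and labor costs of LWX and optimize over all such mechanisms. We ask three questions.

1. What is the highest profit attainable with $m$ services?
2. How do contractors change the value of a service, and how large must their pool be to matter?
3. Does the SP gain from concealing congestion?

The table gives the loss relative to each system's own fluid benchmark. It assumes that the whole market is worth serving and that the contractor pool is proportional to $\Lambda$ and not exhausted.

| Design | Employees only | With contractors |
|---|---|---|
| Static dedicated lines, any number | $\Omega(\Lambda^{1/2})$ | $\Omega(\Lambda^{1/2})$ |
| Best mechanism with $m$ lines | $\Theta(\Lambda^{1/(m+1)})$ | $\Theta(\Lambda^{1/(2m+1)})$ |
| Best mechanism, any service order | $2\ln\Lambda+O(1)$ | $\ln\Lambda+O(1)$ |

We identify both constants in the middle row. They follow from one structural result: near critical load, $m$ optimally managed lines act like a single queue whose holding cost is an explicit multiple of $(\text{queue length})^{1/m}$. The main difficulty is the lower bound. It must exclude gains from exchanging the roles of the lines and from letting a line's composition oscillate.

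We also show that contractors begin to matter at a pool size of order $\Lambda^{1/(m+1)}$, and that concealment does not improve either constant.

### 1.2. Literature Review

**On-demand workforce.** Cachon et al. (2017) and Taylor (2018) study prices and wages for self-scheduling workers. Dong and Ibrahim (2020) and Lobel et al. (2024) compare employees with contractors for a single service. LWX add a second service and show that routing jobs across workforces with fixed probabilities does not raise profit. Their designs all belong to the first row of the table.

**Price/lead time differentiation.** Priority pricing goes back to Kleinrock (1967) and Mendelson and Whang (1990); see also Afèche and Pavlin (2016). Nazerzadeh and Randhawa (2018) find, in a related model, that two grades are asymptotically optimal on the square-root scale. We work below that scale, where every further tier changes the exponent. The idea of a low-priority class that shrinks in heavy traffic appears in Chen and Dong (2021), for two classes based on job size. Our policy nests such classes and makes their boundaries state dependent.

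**Dynamic control of queues.** For one line, the cube-root order is known. It follows the trade-off of Berry and Gallager (2002) for service-rate control, and Kim and Randhawa (2018) obtain it for pricing up to a logarithm. Qu and Varma (2026) remove the logarithm and extend the lower bound to general queue-length-dependent policies. Our rate rules near an empty queue resemble theirs. We also use the link between control and principal eigenvalues (Donsker and Varadhan 1975), stochastic averaging (Kurtz 1992), and the snapshot principle (Reiman 1982). To our knowledge, the optimal exponents and constants for $m\ge2$ are new.

**Outline.** Section 2 gives the model, and Section 3 reduces $m$ lines to one queue. Section 4 compares the workforces, Section 5 gives extensions, and Section 6 concludes. Proofs are in the appendices.

## 2. Problem Formulation

**Customer behavior.** Customers arrive as a Poisson process with rate $\Lambda$. Each has an independent private type $\theta$, uniform on $[0,1]$. Service at price $P$ and expected lead time $W$ gives utility $V-P-\theta W$. Balking gives zero.

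**Workforce.** The SP hires a fixed number $k_s$ of employees, each with service rate $\mu_s$ and hourly wage $w_s$. There are $K$ potential contractors, each with rate $\mu_o$, whose reservation earnings are uniform on $[0,1]$. Having $k_o(t)\le K$ of them active requires hourly earnings $k_o(t)/K$ and so costs $k_o(t)^2/K$ per hour. As in LWX, staffing is continuous and capacity acts as a single exponential server. Put

$$c=\frac{w_s}{\mu_s},\qquad \gamma=\frac{\Lambda}{K\mu_o^2},\qquad s=\frac{k_s\mu_s}{\Lambda},\qquad \beta_t=\frac{k_o(t)\mu_o}{\Lambda}\le\bar\beta:=\frac1{\gamma\mu_o}.$$

Capacity is $\Lambda(s+\beta_t)$, and labor costs $\Lambda(cs+\gamma\beta_t^2)$ per hour. *System S* has $\beta\equiv0$, *System O* has $s=0$, and the hybrid *System H* may use both workforces.

**Service mechanism.** A mechanism with $m$ services operates $m$ first-come-first-served (FCFS) lines. An arriving customer reports a type, makes a payment, and is either turned away or placed in a line. She stays in that line until served. At each instant the SP chooses $\beta_t$ and divides capacity among the heads of the lines. Preemption and idling are allowed. Decisions may be randomized and may depend on the whole past, but not on the future. We require a stationary system with finite mean queue length.

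Truthful reporting must maximize expected utility, averaged over the steady state, and the resulting utility $U(\theta)$ must be nonnegative. By the revelation principle, this covers arbitrary dynamic prices and arbitrary disclosure rules. Let $\pi_m^S,\pi_m^O,\pi_m^H$ be the suprema of hourly profit.

We use the following stationary quantities.

| Notation | Meaning |
|---|---|
| $Q$ | number of customers present |
| $H$ | sum of the virtual waiting costs $2\theta$ of those customers |
| $r$ | probability that a customer arriving now is turned away |
| $\nu$ | total service rate in use, divided by $\Lambda$ |
| $\iota=s+\beta-\nu$ | idle capacity, divided by $\Lambda$ |

**Fluid benchmark.** Let $c^*$ be the marginal cost of capacity when total capacity is $\Lambda$. It equals $c$ in System S, $2\gamma$ in System O, and $\min\{c,2\gamma\}$ in System H. The contractor share is $\beta^*=0$ in System S and $\beta^*=c^*/(2\gamma)$ otherwise. Without randomness, serving everyone would earn

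$$\bar\pi=\Lambda\big(V-c^*+\gamma\beta^{*2}\big).$$

We fix $V,w_s,\mu_s,\mu_o>0$ and let $\Lambda\to\infty$, with $K$ depending on $\Lambda$.

**Assumption 1.** In System S, $c<V$. In Systems O and H, $\limsup c^*<\min\{V,2/\mu_o\}$.

The assumption says that the fluid solution serves the whole market at a positive margin and does not exhaust the pool.

**Proposition 1 (Sources of Loss).** *The profit $\pi$ of any mechanism satisfies*

$$\bar\pi-\pi=\Lambda U(1)+\mathsf EH+\Lambda\Big[(V-c^*)\mathsf Er+c^*\mathsf E\iota+(c-c^*)s+\gamma\,\mathsf E(\beta-\beta^*)^2\Big].\tag{1}$$

*Suppose Assumption 1 holds, every line has its own constant capacity, and admission and routing ignore the state. Then $\bar\pi-\pi\ge2\sqrt{c^*\Lambda}$ for large $\Lambda$, whatever the number of lines.*

Three modeling assumptions matter for what follows. We retain the single-server approximation of LWX. Contractors react to pay without delay. Finally, waiting costs extend down to zero, as they do in LWX.

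## 3. Portfolio of $m$ Services: The Cost of Congestion

Consider probability densities $p=\psi^2$ on $[0,\infty)$ with $\psi\in H^1(0,\infty)$ and $p(0)>0$. Write $\mathcal I(p)=4\int\psi'^2$ for the Fisher information, and define

$$\sigma_j=\inf_p\ \Big(\int_0^\infty y^{1/j}p(y)\,dy\Big)^{j}\,\frac{\mathcal I(p)}{p(0)},\qquad h_m(q)=m\,(\sigma_1\cdots\sigma_{m-1}\,q)^{1/m}.$$

The $\sigma_j$ are positive universal constants (Lemma B1). We have $h_1(q)=q$, and the arithmetic–geometric mean inequality gives

$$h_{j+1}(q)=\inf_{M>0}\big\{h_j(M)+q\sigma_j/M\big\}.\tag{2}$$

**Theorem 1 (Effective Holding Cost).** *Fix $m$. Consider a sequence of stationary $m$-line systems, indexed by $x\to\infty$, such that*

$$\mathsf Er+\mathsf E|\nu-1|=O(x^{-m}).\tag{3}$$

*(a) Even if the SP observes all types, for every $R>0$,*

$$\liminf\Big\{\mathsf EH/x-\mathsf E\,h_m\big(R\wedge (Q/x^m)\big)\Big\}\ge0 .$$

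*(b) Suppose customers are admitted exactly when $Q$ is below a cap, possibly infinite, and $\nu=\nu(Q)$. Suppose that $0<\nu(k)\le C$ and $1-\nu(k)\le C/k+Cx^{-m}$ for $k\ge1$. Suppose also that $Q/x^m$ has bounded second moments and converges in law to $Y$. Then for every $\varepsilon>0$ there are mechanisms with these admission and service rates, with $U(1)=0$, and with*

$$\limsup\ \mathsf EH/x\le \mathsf E\,h_m(Y)+\varepsilon .$$

*They disclose all line lengths and post one state-dependent price for each line.*

In the mechanisms of part (b), line $j$ holds about $x^j$ customers with types of order $x^{1-j}$. Each line therefore costs about $x$.

To interpret (2), suppose line $j+1$ has scaled length $q$. The SP relieves the faster lines by diverting the most patient arrivals to it. The diversion rate $u(y)$ depends on the content $y$ of the faster lines. That content then has density $p\propto e^{-\int u}$, with $\mathsf Eu=p(0)$ and $\mathsf Eu^2=\mathcal I(p)$. A diverted customer has mean virtual cost $\mathsf Eu^2/\mathsf Eu$, so line $j+1$ costs $q\,\mathcal I(p)/p(0)$. Optimizing the shape and scale of $p$ gives (2). Part (a) says that no other use of the lines does better.

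## 4. Optimal Service Deployment: Employees vs Contractors

### 4.1. System S: Employees

With fixed capacity, the remaining choices are a safety margin and a cap on the backlog. Denote their scaled values by $\zeta$ and $b$, and set

$$C_m^S=\inf_{\zeta\in\mathbb R,\ b>0}\ \frac{\int_0^b h_m(q)e^{-\zeta q}\,dq+c+(V-c)e^{-\zeta b}}{\int_0^b e^{-\zeta q}\,dq}.$$

**Theorem 2 (Optimal Profit with Employees).** *Fix $m$ and let $c<V$. Then $C_m^S>0$ and*

$$\pi_m^S=\Lambda(V-c)-\big(C_m^S+o(1)\big)\Lambda^{1/(m+1)}.$$

### 4.2. Systems O and H: Contractors

Contractors let the SP vary capacity at a quadratic cost with coefficient $N=\gamma\Lambda=\Lambda^2/(K\mu_o^2)$. Define

$$C_m^O=\inf\Big\{\int_0^\infty\big(4\psi'^2+h_m\psi^2\big):\ \psi\in H^1(0,\infty),\ \psi(0)=0,\ \int_0^\infty\psi^2=1\Big\}.$$

This is the lowest Dirichlet eigenvalue of $-4\,d^2/dq^2+h_m(q)$ on the half-line, and it is positive.

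**Theorem 3 (Optimal Profit with Contractors).** *Fix $m$.*

*(a) Suppose Assumption 1 holds, $K/\Lambda^{1/(m+1)}\to\infty$, and $K=o(\Lambda^2)$. Then in each of Systems O and H,*

$$\pi_m=\bar\pi-\big(C_m^O+o(1)\big)\Big(\frac{\Lambda^2}{K\mu_o^2}\Big)^{1/(2m+1)}.$$

*(b) If $K=o(\Lambda^{1/(m+1)})$, then $\pi_m^H=\pi_m^S+o(\Lambda^{1/(m+1)})$.*

The exponents have a simple source. Holding the backlog near $x^m$ costs about $\Lambda x^{-m}$ with employees and about $Nx^{-2m}$ with contractors. The SP balances this against a waiting cost of order $x$.

### 4.3. Value of Service Proliferation

**Corollary 1 (Tiers, Workforce, and Disclosure).** *Fix $m$, let $K/\Lambda$ be a positive constant, and let $c<\min\{V,2/\mu_o\}$.*

*(a) The loss of System H with $m$ services has the same order as the loss of System S with $2m$ services.*

*(b) In both systems, one more service removes a fraction $1-o(1)$ of the loss.*

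*(c) The value of the blended workforce is $\pi_m^H-\pi_m^S=\bar\pi^H-\bar\pi^S+(C_m^S+o(1))\Lambda^{1/(m+1)}$.*

*(d) These conclusions, and the leading constants of both losses, are unchanged if the SP must post prices and disclose all line lengths.*

Part (c) separates two benefits of contractors. The first is cheaper labor, which has order $\Lambda$ and requires no differentiation of service. The second is flexibility, whose value falls as tiers are added. Part (d) answers the disclosure question of LWX at the leading order of the loss.

The workforces also differ in lead times. By Little's law, the slowest tier in our mechanisms has mean lead time of order $\Lambda^{(m-2)/(m+1)}$ in System S and $\Lambda^{-2/(2m+1)}$ in System H. With employees and $m\ge3$, the gains therefore rely on a small group of customers who accept long delays.

## 5. Extensions

### 5.1. Unrestricted Service Order

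Let $\pi_\infty$ be the optimal profit when customers may be served in any order.

**Theorem 4 (Unlimited Differentiation).** *Under Assumption 1, $\pi_\infty^S=\bar\pi^S-2\ln\Lambda+O(1)$. If also $K\to\infty$ and $K=o(\Lambda^2)$, then in Systems O and H,*

$$\pi_\infty=\bar\pi-2\ln\Lambda+\ln K+O(1).$$

A pool proportional to the market thus halves the loss asymptotically.

### 5.2. Heterogeneity of Customers

**Proposition 2 (General Waiting Costs).** *Suppose $\theta$ has distribution $F$ with a continuous positive density $f$ on $[0,1]$. Then Theorems 1–3 hold with the virtual cost $\theta+F(\theta)/f(\theta)$ in place of $2\theta$, and with $\sigma_j/f(0)$ in place of $\sigma_j$.*

The distribution affects the leading loss only through the density of the most patient customers.

## 6. Concluding Remarks

In a large, fully served market, the joint design of $m$ services and a workforce reduces to a one-dimensional problem with holding cost $h_m$. The number of services determines $h_m$, and the workforce determines the cost of controlling the backlog.

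Our results are asymptotic for fixed $m$ and give no rate of convergence. They do not cover exact multi-server queues, contractors who respond with a lag, or markets that are only partly worth serving.

## Appendix A. Proofs

Except in the proof of Proposition 1, time is measured in units of $1/\Lambda$ hours, so arrivals have rate one. Completions are generated by a unit Poisson process on $\mathbb R\times[0,\infty)$: a point $(t,z)$ completes a service if $z\le\nu_t$. We call the points with $z\le1$ *ticks*. The letter $C$ denotes constants independent of $x$ and $\Lambda$.

**Proof of Proposition 1.** Let $W(\theta)$ be the expected time in system of type $\theta$, counting zero if she is turned away. The envelope argument of Myerson (1981) gives $U(\theta)=U(1)+\int_\theta^1W$. The mean payment is therefore

$$V(1-\mathsf Er)-\int_0^12\theta W(\theta)\,d\theta-U(1).$$

Little's law gives $\Lambda\int2\theta W=\mathsf EH$. Flow balance gives $\mathsf E\nu=1-\mathsf Er$, so

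$$s+\mathsf E\beta=1-\mathsf Er+\mathsf E\iota,\qquad \nu-1=(\beta-\mathsf E\beta)+(\mathsf E\iota-\mathsf Er)-\iota.\tag{A1}$$

Subtract the labor cost and use (A1) and $c^*\beta=2\gamma\beta^*\beta$. This yields (1).

In a static dedicated design, each line is an $M/M/1$ queue with spare capacity at most $\Lambda\mathsf E\iota$. Its lead time is thus at least $1/(\Lambda\mathsf E\iota)$. The integral of $2\theta$ over admitted types is at least $(1-\mathsf Er)^2$. Hence the loss is at least

$$\frac{(1-\mathsf Er)^2}{\mathsf E\iota}+c^*\Lambda\mathsf E\iota+(V-c^*)\Lambda\mathsf Er\ \ge\ 2(1-\mathsf Er)\sqrt{c^*\Lambda}+(V-c^*)\Lambda\mathsf Er.$$

For large $\Lambda$ this is at least $2\sqrt{c^*\Lambda}$. $\square$

**Proof of Theorem 1(a).** The proof rests on the sample-path bound in Appendix B, whose terminology we use. Pass to a subsequence attaining the lower limit, and let $J=[0,x^{2m}]$. By (3), the drain of the whole system over $J$ has mean $O(|J|x^{-m})$. Along a further subsequence it is almost surely $o(|J|x^{1-m})$, and the paths are almost surely regular by Lemma B2.

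By Lemma B3, the time average over $J$ of $H/x-h_m(R\wedge (Q/x^m))$ then has a nonnegative lower limit almost surely. It is bounded below by $-h_m(R)$. Fatou's lemma and stationarity give the claim. $\square$

**Proof of Theorem 1(b).** Let $Q^{(j)}$ be the number of customers in lines $1,\dots,j$, and put $Y_j=Q^{(j)}/x^j$. Let $H_j$ be the part of $H$ in line $j$.

*Step 1: The mechanism.* Give preemptive priority to lower-numbered lines. Set $\theta_0=1$, $\theta_m=0$, and

$$\theta_j=x^{-j}u_j(Y_j,Y_{j+1}),\qquad 1\le j<m.$$

The functions $u_j$ are chosen in Step 5. Each is Lipschitz, bounded, at least some $\underline u>0$, and nondecreasing in its first argument. For large $x$ the thresholds decrease in $j$. An admitted customer with type in $(\theta_j,\theta_{j-1}]$ joins line $j$. The system regenerates whenever it empties, so it has a stationary version. The evolution of $Q^{(j+1)},\dots,Q^{(m)}$ does not depend on $Q^{(1)},\dots,Q^{(j)}$.

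Let $W_j$ be the expected lead time, in hours, from joining line $j$ in the current state. We claim that $W_j\le W_{j+1}$. Couple the two futures in which a tagged customer joins line $j$ or line $j+1$. They share $Q^{(j+1)},\dots,Q^{(m)}$ and all completion times. By monotonicity of $u_j$, the value of $Q^{(j)}$ in the first future always exceeds that in the second by zero or one.

In the second future, she cannot leave before a completion finds $Q^{(j)}=0$. Just after that completion, $Q^{(j)}=0$ in the first future too, so there she has already left. This proves the claim.

Post the prices $P_1=V-W_1$ and $P_{j+1}=P_j-\theta_j(W_{j+1}-W_j)$. At the cap, post prices above $V$. Type $\theta$ gains $(\theta-\theta_j)(W_{j+1}-W_j)$ from choosing line $j$ over line $j+1$, and line 1 gives her $(1-\theta)W_1\ge0$. The intended choices are therefore optimal, and $U(1)=0$.

*Step 2: Preliminary bounds.* Let $j<m$ and $k\ge C'x^j$, with $C'$ large. Balancing crossings between levels $k$ and $k+1$, and using $Q\ge Q^{(j)}$, gives

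$$(1-\underline ux^{-j}/2)\Pr(Q^{(j)}=k+1)\le(1-\underline ux^{-j})\Pr(Q^{(j)}=k).$$

So every $Y_j$ has bounded second moments. Flow balance and (3) give $\Pr(Q^{(j)}=0)=O(x^{-j})$ for all $j\le m$.

It follows that the increments of $Q^{(j+1)}$ differ from arrivals minus ticks only through events of mean rate $O(x^{-j-1})$. Over a period of length $O(x^{2j+1})$, the process $Y_{j+1}$ therefore stays within $o_P(1)$ of $q:=Y_{j+1}(0)$.

*Step 3: Averaging.* Fix $1\le j<m$. Let $p_q$ be the density proportional to $\exp(-\int_0^yu_j(z,q)\,dz)$. Take $\phi(y,q)$ bounded and uniformly Lipschitz in $y$, and let $\bar\phi(q)$ be its mean under $p_q$. Define $G$ by $G(0)=0$ and

$$G'(y)=-\frac1{p_q(y)}\int_y^\infty\big(\phi(z,q)-\bar\phi(q)\big)p_q(z)\,dz.$$

Then $G'(0)=0$ and $G''-u_jG'=\phi-\bar\phi$. Uniformly in $q$, the functions $G'$ and $G''$ are bounded and $G''$ is Lipschitz. By Taylor's formula, $x^{2j}$ times the drift of $G(Y_j)$ equals

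$$\phi(Y_j,q)-\bar\phi(q)+O\big(x^{-j}+(1\wedge|Y_{j+1}-q|)+x^j(r+|\nu-1|)+\mathbb 1\{Y_j=0\}\big).$$

The error tends to zero in mean. Over $[0,tx^{2j+1}]$, the martingale part of $G(Y_j)$ has variance $O(x)$, and the endpoint values are bounded in mean. Dividing by $x$ gives

$$x^{-2j-1}\int_0^{tx^{2j+1}}\phi(Y_j,q)\,dt'-t\bar\phi(q)\to0\quad\text{in }L^1.\tag{A2}$$

Take expectations and induct downward from $Y_m^\infty=Y$. This shows that $Y_j$ converges in law to a variable $Y_j^\infty$ with density $\mathsf E\,p_{Y^\infty_{j+1}}$.

*Step 4: The cost of a line.* Customers enter line $j+1$ at rate $(\theta_j-\theta_{j+1})(1-r)$ and bring virtual cost at rate $(\theta_j^2-\theta_{j+1}^2)(1-r)$. Put $a(q)=\int u_jp_q$ and $v(q)=\int u_j^2p_q$. By (A2) and a variance bound, the entrants up to time $tx^{2j+1}$ number $(ta(q)+o_P(1))x^{j+1}$, and their total virtual cost is $(tv(q)+o_P(1))x$. By monotonicity, both estimates are locally uniform in $t$.

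At time $Lx^{2j+1}$ the line holds its latest $(q+o_P(1))x^{j+1}$ entrants. On the event $q<\underline uL-1$, we thus have $H_{j+1}/x=qv(q)/a(q)+o_P(1)$. The bound $H_{j+1}/x\le2Y_{j+1}\sup u_j$ gives uniform integrability. Letting $L\to\infty$, we obtain

$$\mathsf Eh_j(Y_j^\infty)+\lim\frac{\mathsf EH_{j+1}}x=\mathsf E\Big[\int h_jp_q+\frac{qv(q)}{a(q)}\Big]_{q=Y^\infty_{j+1}}.\tag{A3}$$

The same argument with $j=0$ and $a=v=1$ gives $\lim\mathsf EH_1/x=\mathsf Eh_1(Y_1^\infty)$.

*Step 5: The thresholds.* Take $p_*,u_*,a_*,v_*$ from Lemma B1. Let $\ell(q)$ be the minimizing $M$ in (2), which is proportional to $q^{j/(j+1)}$, clipped to $[1/R,R]$. Set

$$u_j(y,q)=\frac{u_*\big(R\wedge (y/\ell(q))\big)}{\ell(q)}.$$

Then $p_q$ is the dilation by $\ell(q)$ of the density $p^R\propto\exp(-\int u_*(R\wedge\cdot))$. As $R\to\infty$, we have $\int y^{1/j}p^R\to1$, $p^R(0)\to a_*$, and $\mathcal I(p^R)\to v_*$. The first two limits follow by dominated convergence. The third uses $u_*(R)p_*(R)\le\int_R^\infty u_*^2p_*\to0$.

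The integrand in (A3) is thus at most $C(1+q)$ and tends to $h_{j+1}(q)$. Choose $R$ successively for $j=m-1,\dots,1$ so that (A3) is at most $\mathsf Eh_{j+1}(Y_{j+1}^\infty)+\varepsilon/m$. Summing over $j$ completes the proof. $\square$

**Proof of Theorem 2.** Let $x=\Lambda^{1/(m+1)}$. For given $\zeta$ and $b$, let $p$ be the density proportional to $e^{-\zeta q}$ on $[0,b]$. The ratio defining $C_m^S$ is

$$\int h_mp+c\,p(0)+(V-c)p(b).$$

With $\bar p=\max p$, this is at least $\frac12h_m(1/(2\bar p))+\min\{c,V-c\}\bar p$. Hence $C_m^S>0$.

*Achievability.* Take $s=1+\zeta x^{-m}$ and the cap $\lfloor bx^m\rfloor$, and idle only when the system is empty. Then $\Pr(Q=k)\propto s^{-k}$. So $Q/x^m$ converges in law to $p$, while $x^m\mathsf E\iota\to p(0)$ and $x^m\mathsf Er\to p(b)$. Apply Theorem 1(b) and (1).

*Lower bound on the loss.* Take mechanisms along which $(\bar\pi-\pi)/x$ has a finite limit. By (1), $\mathsf Er$ and $\mathsf E\iota$ are $O(x^{-m})$, so (A1) gives (3). Theorem 1(a) then shows that $Y=Q/x^m$ is tight.

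For $g\in C_c^\infty(\mathbb R)$, apply stationarity to an antiderivative of $g$ and expand to second order. This gives

$$\mathsf Eg'(Y)=x^m\,\mathsf E\big[(r+\nu-1)g(Y)\big]+o(1).\tag{A4}$$

Along a subsequence, the law of $Y$ converges to some $p$, and $x^m(s-1)\to\zeta$. The measures $x^m\mathsf E[\iota;Y\in\cdot]$ and $x^m\mathsf E[r;Y\in\cdot]$ converge vaguely to $\xi_\iota$ and $\xi_r$. By (1) and Theorem 1(a), the limiting scaled loss is at least

$$\int h_m\,dp+c\,\xi_\iota(\mathbb R)+(V-c)\,\xi_r(\mathbb R).\tag{A5}$$

By (A4), $p'+\zeta p=\xi_\iota-\xi_r$ as distributions on $\mathbb R$. So $w=e^{\zeta q}p$ is a function of locally bounded variation that vanishes on $(-\infty,0)$. It satisfies $\xi_\iota\ge e^{-\zeta q}(w')^+$ and $\xi_r\ge e^{-\zeta q}(w')^-$.

By the coarea formula (Ambrosio et al. 2000, Theorem 3.40), $w$ and $(w')^\pm$ are the integrals over $z>0$ of $\mathbb 1\{w>z\}$ and $(\mathbb 1\{w>z\}')^\pm$. For almost every $z$, the set $\{w>z\}$ is, up to a null set, a locally finite union of intervals $(b_1,b_2)\subset[0,\infty)$. Since $h_m(q)\ge h_m(q-b_1)$, each interval satisfies

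$$\int_{b_1}^{b_2}h_me^{-\zeta q}\,dq+ce^{-\zeta b_1}+(V-c)e^{-\zeta b_2}\ge C_m^S\int_{b_1}^{b_2}e^{-\zeta q}\,dq.$$

The case $b_2=\infty$ requires $\zeta>0$ and follows by a limit. Summing over intervals and integrating over $z$ shows that (A5) is at least $C_m^S$. $\square$

**Proof of Theorem 3.** (a) Let $x=N^{1/(2m+1)}$. The conditions on $K$ say that $x\to\infty$ and $x^{m+1}=o(\Lambda)$.

*Lower bound on the loss.* Suppose $(\bar\pi-\pi)/x$ has a finite limit. Since $c^*\Lambda\ge\min\{c\Lambda,2N\}$, identity (1) gives $\mathsf Er+\mathsf E\iota=o(x^{-m})$ and $\operatorname{Var}\beta=O(x^{-2m})$. By (A1), condition (3) holds.

Along a subsequence, $Q/x^m$ converges in law to some $p$, and $x^{2m}\operatorname{Var}\beta\to v$. The limiting scaled loss is at least $v+\int h_m\,dp$. Equations (A1) and (A4) and the Cauchy–Schwarz inequality give

$$\Big(\int g'\,dp\Big)^2\le v\int g^2\,dp\qquad\text{for all }g\in C_c^\infty(\mathbb R).$$

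A law with this property has an absolutely continuous density on $\mathbb R$ with $\int p'^2/p\le v$ (Huber 1981, Chapter 4, Theorem 4.2). Here the density vanishes on $(-\infty,0]$. So $\psi=\sqrt p$ is admissible in the definition of $C_m^O$, and $v+\int h_m\,dp\ge C_m^O$.

*Achievability.* Choose a nearly optimal $\psi$ that is smooth and positive on $(0,\infty)$, linear near zero, and exponential near infinity. Admit everyone and set

$$\nu(k)=\frac{\psi(k/x^m)^2}{\psi((k+1)/x^m)^2},\qquad s=1-\beta^*,\qquad\beta=(\nu-s)^+.$$

Since $-C\le\psi'(q)/\psi(q)\le C/q$, we have $1-2C/k\le\nu(k)\le1+O(x^{-m})$. The staffing is feasible for large $x$, because $\beta^*/\bar\beta=c^*\mu_o/2$ is bounded away from one and $\bar\beta x^m=\Lambda/(\mu_ox^{m+1})\to\infty$.

The stationary law is $\Pr(Q=k)\propto\psi((k+1)/x^m)^2$. So $Q/x^m$ converges in law to the density $\psi^2$, and dominated convergence gives $x^{2m}\mathsf E(\nu-1)^2\to4\int\psi'^2$. Since $\mathsf E\nu=1$, we have $\mathsf E\beta^2\le\beta^{*2}+\mathsf E(\nu-1)^2$. When $U(1)=0$, it follows that

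$$\bar\pi-\pi\le\mathsf EH+N\,\mathsf E(\nu-1)^2.\tag{A6}$$

Theorem 1(b) now gives the result.

(b) Any hybrid mechanism can be run with additional employee capacity $K\mu_o$ in place of the contractors. Hence $0\le\pi_m^H-\pi_m^S\le cK\mu_o$. $\square$

**Proof of Corollary 1.** Parts (a)–(c) follow from Theorems 2 and 3, since $N$ is proportional to $\Lambda$. For (d), the lower bounds on the loss cover every disclosure rule, while the mechanisms approaching them post prices and disclose all line lengths. $\square$

**Proof of Theorem 4.** Let $Q^\theta$ count the customers present with type above $\theta$, so that $H=2\int_0^1Q^\theta d\theta$.

*Lower bound on the loss.* Take $\ell>0$ with $\ell\ge\mathsf Er+\mathsf E(\nu-1)^+$. Balancing the crossings of all levels above $k$ gives

$$\Pr(Q^\theta\ge k+1)\ge(1-\theta)\Pr(Q^\theta\ge k)-\ell.$$

Hence $\Pr(Q^\theta\ge k)\ge(1-\theta)^k-\ell/\theta$. For $\theta>\ell$, sum over $1\le k\le\lceil\theta^{-1}\ln(\theta/\ell)\rceil$ to get

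$$\mathsf EQ^\theta\ge\frac1\theta-1-\frac\ell{\theta^2}\Big(2+\ln\frac\theta\ell\Big).$$

Integration gives $\mathsf EH\ge2\ln(1/\ell)-8$, which holds trivially if $\ell\ge1$.

Let $D\ge0$ be the last term of (1). By (A1), $\mathsf E(\nu-1)^+\le\mathsf E\iota+\sqrt{\operatorname{Var}\beta}$. We may therefore take $\ell=C(1+D)/\Lambda$ in System S and $\ell=C(1+D)/\sqrt N$ in Systems O and H. Since $D-2\ln(1+D)$ is bounded below, the losses are at least $2\ln\Lambda-C$ and $\ln N-C$.

*Achievability.* Admit everyone, give preemptive priority to higher reports, and let $\nu$ depend only on $Q$. A customer's report does not affect the completion times in the system, so raising it cannot delay her. The envelope payments with $U(1)=0$ are therefore incentive compatible.

In System S, take $s=1+1/\Lambda$. Then $\Lambda\mathsf E\iota=1$ and $\mathsf EQ^\theta=(1-\theta)/(\theta+1/\Lambda)$, so the loss is at most $c+2\ln(1+\Lambda)$.

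In Systems O and H, put $n=\sqrt N$ and $\nu(k)=(1+1/n)k/(k+2)$. Staff as in Theorem 3, which is feasible because $n\bar\beta=\sqrt K\to\infty$. Then $\Pr(Q=k)\propto(k+1)(k+2)(n/(n+1))^k$. It follows that

$$\mathsf EQ=3n,\qquad \mathsf E(Q+2)^{-2}\le n^{-2},\qquad N\,\mathsf E(\nu-1)^2=O(1).$$

Stationarity of $Q^\theta$ and its square gives

$$\theta\,\mathsf EQ^\theta=1-\theta+\mathsf E[(1-\nu)Q^\theta]\le1+2\,\mathsf E\frac{Q^\theta}{Q+2}\le3.$$

The ratio $Q^\theta/(Q+2)$ is at most its square root. By Cauchy–Schwarz, its mean is therefore at most $\sqrt{3/(\theta n)}$. Use this bound for $\theta>1/n$, and use $\mathsf EQ^\theta\le3n$ otherwise. Integration gives $\mathsf EH\le2\ln n+O(1)$, and (A6) applies. $\square$

**Proof of Proposition 2.** Put $\varphi=\theta+F/f$. The envelope argument gives (1) with $\varphi$ in place of $2\theta$. The function $\varphi$ is bounded, is at least $\theta$, and has mean one. Also, $f(0)\varphi(\theta)\sim2F(\theta)$ as $\theta\to0$.

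The estimates for a single line use only boundedness and the mean, so they are unchanged. In (R3) of Appendix B, replace $2\theta$ by $f(0)\varphi$. The compensator rate changes by $o(x^{-2j})$, so (R3) still holds. Define the measures $B_i$ in Lemma B3 with $f(0)\varphi$ as well. The cost of the long line is then divided by $f(0)$.

In Theorem 1(b), impose the thresholds on $F(\theta)$ and use the corresponding types in the prices. The cost rate in Step 4 is divided by $f(0)+o(1)$ for $j\ge1$. Both bounds therefore yield (2) with $\sigma_j/f(0)$. The proofs of Theorems 2 and 3 are unchanged. $\square$

## Appendix B. Supplemental Results

### B.1. A sharp inequality for diversion

Fix $j\ge1$. Write $\alpha=1/j$, $\sigma=\sigma_j$, and $M(p)=(\int y^\alpha p)^{1/\alpha}$.

**Lemma B1.** *(a) The infimum defining $\sigma$ is attained by a positive density $p_*$ with $M(p_*)=1$. The function $u_*=-p_*'/p_*$ is positive, increasing, and continuously differentiable on $[0,\infty)$.*

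*(b) Put $a_*=p_*(0)$, $v_*=\mathcal I(p_*)$, and $\lambda=a_*^2/v_*$. Let $Y,u\ge0$ be random variables with $\mathsf Eu=a$, $\mathsf Eu^2\le v<\infty$, and $\mathsf EY^\alpha\le M^\alpha<\infty$. Suppose that $\mathsf Eg'(Y)\le\mathsf E[u\,g(Y)]$ for every nonnegative $g\in C_c^2(\mathbb R)$. Then*

$$aM\ge\frac1e\qquad\text{and}\qquad\frac\sigma M\le\frac a\lambda\Big(1+\ln\frac{\lambda v}{a^2}\Big).\tag{B1}$$

The definition of $\sigma$ suggests only the weaker bound $\sigma/M\le v/a$. The logarithmic form is what excludes gains from oscillation.

**Proof.** (a) Every admissible density satisfies

$$\sup p\le\sqrt{\mathcal I(p)},\qquad M(p)\sup p\ge(1+\alpha)^{-1/\alpha}\ge1/e.\tag{B2}$$

The first bound is Cauchy–Schwarz, and the second follows by comparison with a uniform density.

The objective is invariant under dilation, so take a minimizing sequence with $M=1$. Along it, $\sqrt{\mathcal I}\le\mathcal I/p(0)$ is bounded. By (B2), $\mathcal I$ and hence $p(0)$ are bounded away from zero. A subsequence of the square roots converges weakly in $H^1$ and locally uniformly, and the moment bound prevents loss of mass. By lower semicontinuity the limit is a minimizer. Dilate it to have $M=1$, and write it as $p_*=\psi_*^2$ with $\psi_*\ge0$.

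The first-order condition says that $\psi_*$ is a critical point of the quadratic form

$$\mathcal Q(\psi)=\frac1\alpha\int(y^\alpha-1)\psi^2+\frac4{v_*}\int\psi'^2-\frac{\psi(0)^2}{a_*}.$$

Thus $\psi_*''=\omega\psi_*$ with $\omega=v_*(y^\alpha-1)/(4\alpha)$, and $u_*(0)=v_*/(2a_*)>0$. A zero of $\psi_*$ would be a double zero, so $\psi_*>0$.

The function $\psi_*'^2-\omega\psi_*^2=u_*'\psi_*^2/2$ is integrable and has derivative $-\omega'\psi_*^2<0$. It is therefore positive, and $u_*$ increases.

(b) *Step 1: A stability estimate.* Let $\bar P_*(y)=\int_y^\infty p_*$. Since $u_*$ increases, $\bar P_*/p_*$ decreases, so $\bar P_*\le p_*/a_*$.

Let $\psi=\rho\psi_*$ have compact support and unit norm. Testing the first-order condition against $\rho^2\psi_*$ gives $\mathcal Q(\psi)=(4/v_*)\int\rho'^2p_*$. Integration by parts and Cauchy–Schwarz give

$$|\rho(0)^2-1|=\Big|\int2\rho\rho'\bar P_*\Big|\le\frac2{a_*}\Big(\int\rho'^2p_*\Big)^{1/2}.$$

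Hence $\mathcal Q(\psi)\ge\lambda(\psi(0)^2/a_*-1)^2$. A cutoff extends this to every admissible density with finite $M$.

*Step 2: Nonincreasing densities.* Let $p$ be admissible and nonincreasing, with $a=p(0)$, $v=\mathcal I(p)$, and $M=M(p)<\infty$. Put $T=a_*/(aM)=\lambda\sigma/(aM)$. Dilate so that $M=1$. Step 1 then reads $v/v_*-a/a_*\ge\lambda(a/a_*-1)^2$. Multiplying by $T^2$ gives the dilation-invariant inequality

$$\lambda v/a^2\ge T+\lambda(T-1)^2.\tag{B3}$$

The exponential density shows that $\sigma\le\Gamma(1+\alpha)^{1/\alpha}$. By (B2) and log-convexity of $\Gamma$,

$$T\le\lambda\,\Gamma(2+\alpha)^{1/\alpha}\le2\lambda.$$

Taking $p=p_*$ shows that $\lambda\ge1/2$, and (B2) gives $\lambda\le1$.

Put $d=T-1\le2\lambda-1\le1$. If $d\le0$, then $e^d\le1+d+d^2/2$. If $d>0$, then $e^d\le1+d+d^2(1+d)/2$. In both cases $e^d\le1+d+\lambda d^2$. So (B3) gives $T\le1+\ln(\lambda v/a^2)$, which is the second inequality of (B1) for $p$.

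*Step 3: Rearrangement.* For a nonnegative $\phi\in C_c^\infty(\mathbb R)$, apply the hypothesis to cutoffs of $g(y)=\int_{-\infty}^y\phi$. This gives $\mathsf E\phi(Y)\le\int\phi(y)\,\mathsf E[u;Y>y]\,dy$. So $Y$ has a density $p$ with

$$p(y)\le\mathsf E[u;Y>y]\le\Phi(\bar P(y))\le a.$$

Here $\bar P(y)=\Pr(Y>y)$, and $\Phi(z)$ is the integral over $[0,z]$ of the decreasing rearrangement of $u$. Comparison with a uniform density gives $aM\ge1/e$.

Let $\tilde y(z)=\int_z^1dz'/\Phi(z')$ and $\tilde Y=\tilde y(\bar P(Y))$. The function $\tilde y(\bar P(y))$ vanishes at zero and has derivative at most one, so $\tilde Y\le Y$. Since $\bar P(Y)$ is uniform, $\tilde Y$ has the nonincreasing density given by $\tilde p(\tilde y(z))=\Phi(z)$. It satisfies

$$\tilde p(0)=a,\qquad \mathcal I(\tilde p)=\int_0^1\Phi'^2\le v,\qquad M(\tilde p)\le M.$$

Step 2 applied to $\tilde p$ proves (B1). $\square$

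### B.2. The sample-path lower bound

For a set $I$ of lines, let $Q_I$ and $H_I$ be the corresponding parts of $Q$ and $H$. The *drain* $D_I(J)$ over an interval $J$ counts the arrivals that do not join a line in $I$, together with all completions that are not ticks. Over any interval,

$$\text{change in }Q_I\ \ge\ \#\text{arrivals}-\#\text{ticks}-D_I.\tag{B4}$$

Consider the nonnegative $C^2$ functions on $\mathbb R$ with compactly supported derivative. Fix a countable family $\mathcal G$ that is dense among them in the $C^1$ norm. Choose it to contain the positive rational constants and a dense set of the compactly supported functions.

Call a sequence of sample paths on $[0,x^{2m}]$ *regular* if the following estimates hold uniformly over intervals $J$. They are required for every $L\in\mathbb N$, every $g\in\mathcal G$ with antiderivative $G$, and every set $I$ of $j\le m$ lines. Here $Y=Q_I(t-)/x^j$, and sums run over events in $J$.

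**(R1)** If $|J|\le Lx^{2j-1}$, then $\#\text{arrivals}-\#\text{ticks}=o(x^j)$.

**(R2)** If $|J|\le Lx$, then $\#\text{arrivals}$ and $\sum_{\rm arrivals}2\theta$ both equal $|J|+o(x)$.

**(R3)** If $|J|\le Lx^{2j+1}$, then

$$\sum_{\rm arrivals}\big(2x^{-j}g(Y)-2\theta\big)^+=x^{-2j}\int_Jg(Y)^2dt+o(x).$$

**(R4)** If $|J|\le Lx^{2j+1}$, then

$$\sum_{\rm arrivals}[G(Y+x^{-j})-G(Y)]+\sum_{\rm ticks}[G(Y-x^{-j})-G(Y)]=x^{-2j}\int_Jg'(Y)\,dt+o(x).$$

**Lemma B2.** *For any nonanticipating policies, placed on a common probability space, the paths are almost surely regular along any subsequence with $x_n\ge n$.*

**Proof.** Each error is an increment of a compensated Poisson integral with bounded jumps, apart from an $O(1)$ Taylor remainder in (R4). Over an interval of the maximal length, its predictable variation is $O(x^{2j-1})$ in (R1) and $O(x)$ in the other cases.

A martingale started at zero, with jumps at most $b$ and predictable variation at most $v$, reaches absolute value $z$ with probability at most $2\exp(-z^2/(2v+2bz))$ (van de Geer 1995, Lemma 2.1). Take $z=x^{j-1/4}$ in (R1) and $z=x^{3/4}$ otherwise. Each failure probability is at most $2e^{-\sqrt x/C}$. Cover $[0,x^{2m}]$ by polynomially many intervals of the maximal length and apply the Borel–Cantelli lemma. $\square$

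**Lemma B3.** *Along a regular sequence of paths, let $I$ be a set of $j$ lines. Let $J$ be intervals with $|J|/x^{2j-1}\to\infty$ and $D_I(J)=o(|J|x^{1-j})$. Then for every $R>0$,*

$$\liminf\frac1{|J|}\int_J\Big[\frac{H_I}x-h_j\Big(R\wedge\frac{Q_I}{x^j}\Big)\Big]dt\ge0.$$

**Proof.** The argument is deterministic. Call the assertion $\mathrm P(j)$. We prove it by induction together with the following statement about shorter windows.

> $\mathrm W(j)$: Fix $q>0$ and $L\ge3$. Suppose that $|J|=Lx^{2j-1}$, that $D_I(J)=o(x^j)$, and that $Q_I\ge qx^j$ throughout $J$. Then the average of $H_I/x$ over $J$ has lower limit at least $h_j(q)-\epsilon_j(q,L)$, where $\epsilon_j(q,L)\to0$ as $L\to\infty$.

Both statements are asserted along every subsequence.

**Proof of $\mathrm W(1)$.** Let $t$ be at least $qx$ after the start of $J$, and let $q'<q$. By (R2), fewer than $qx$ customers arrive in $(t-q'x,t]$. By FCFS, all of them who joined the line are still present. Hence $H_I(t)\ge q'x-2D_I(J)-o(x)$. We may take $\epsilon_1=q^2/L$.

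**$\mathrm W(j)$ implies $\mathrm P(j)$.** Cut $J$ into windows of length $Lx^{2j-1}$. The mean drain per window is $o(x^j)$. So all but a vanishing fraction of the windows are *good*, meaning that their drain is at most a common bound that is $o(x^j)$.

Take two consecutive good windows, and let $y$ be the maximum of $R\wedge(Q_I/x^j)$ on the first. By (B4) and (R1), $Q_I/x^j\ge y-o(1)$ throughout the second. Fix $\delta>0$, and let $q$ be the largest multiple of $\delta$ not exceeding $y-\delta$.

If $q>0$, then $\mathrm W(j)$ shows that the average of $H_I/x$ on the second window is at least

$$h_j(y)-h_j(2\delta)-\epsilon_j(q,L)-o(1).$$

The error is uniform, because $q$ takes finitely many values and $\mathrm W(j)$ applies to the worst sequence of windows. If $q\le0$, then $h_j(y)\le h_j(2\delta)$. Average over the windows, and let $L\to\infty$ and then $\delta\to0$.

**$\mathrm P(j)$ implies $\mathrm W(j+1)$.** Let $|I|=j+1$. Rescale time by $x^{2j+1}$, so that $J=[0,L]$. Pass to a subsequence along which $\int_0^LH_I/x\,dt$ tends to its lower limit. We may assume that this limit is at most $Lh_{j+1}(q)$.

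For $i\in I$, define measures $A_i$ and $B_i$ on $[0,L]$. At each entry into line $i$, the measure $A_i$ has mass $x^{-j-1}$ and $B_i$ has mass $2\theta/x$. After passing to a further subsequence, $A_i(\Delta)$ converges in $[0,\infty]$ for every interval $\Delta$ with rational endpoints.

*Step 1: A large backlog cannot be replaced at once.* We claim that no $t_0\in(0,L)$ and $d>0$ have the following property: for every $\delta>0$ and almost every $t>t_0+\delta$, at least $(d-o(1))x^{j+1}$ of the customers in $I$ at time $t$ arrived after $t_0-\delta$.

Suppose they do. For rational $z>0$, sum the inequality $2\theta\ge2zx^{-j}-(2zx^{-j}-2\theta)^+$ over these customers and use (R3). This gives

$$\liminf \frac{H_I(t)}x\ge\sup_z\{2zd-z^2(t-t_0+\delta)\}=\frac{d^2}{t-t_0+\delta}.$$

The integral of the right side over $(t_0+\delta,L)$ diverges as $\delta\to0$. By Fatou's lemma, this contradicts the bound on the cost.

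*Step 2: One line holds the backlog throughout.* Let $O_i\subset(0,L)$ be the open set of points that have a neighborhood on which $A_i$ stays bounded. On such a neighborhood the drain of $I\setminus\{i\}$ is $O(x^{j+1})=o(x^{j+2})$, so $\mathrm P(j)$ applies to $I\setminus\{i\}$.

The cost is bounded and $h_j$ is unbounded. It follows that $Q_{I\setminus\{i\}}/x^{j+1}\to0$ in measure on $O_i$. For $i\ne i'$ we have $qx^{j+1}\le Q_{I\setminus\{i\}}+Q_{I\setminus\{i'\}}$, so the sets $O_i$ are disjoint.

They also cover $(0,L)$. Suppose $t_0$ lies in none of them. Then, for large $x$, every line receives more than $qx^{j+1}$ entrants in $(t_0-\delta,t_0+\delta)$. At any later time, each line either still holds all those entrants or holds nobody who arrived before them. So at least $qx^{j+1}$ of the customers present arrived after $t_0-\delta$, contrary to Step 1.

By connectedness, $O_b=(0,L)$ for one line $b$. Along a further subsequence, $\liminf Q_b(t)/x^{j+1}\ge q$ for almost every $t$. Write $I'=I\setminus\{b\}$ and $Y=Q_{I'}/x^j$.

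*Step 3: Limit measures.* Along a subsequence, $A_b$ converges vaguely on $(0,L)$ to a measure $A$. An atom of mass $d$ would contradict Step 1 with $d\wedge q$, so $A$ has no atoms.

Given $t_0$, choose $\delta$ with $A[t_0-\delta,t_0+2\delta]<q$. For all but a vanishing fraction of $t\in(t_0+\delta,t_0+2\delta)$, line $b$ still holds everyone who entered it during $(t_0-\delta,t_0+\delta)$. The cost bound therefore makes $B_b$ locally bounded. We may assume that $B_b\to B$ and $(H_{I'}/x)\,dt\to\Xi$ vaguely.

*Step 4: The local constraint.* Fix a compact interval $\Delta\subset(0,L)$ whose endpoints are not atoms of $B$ or $\Xi$. Define $a,v,M$ by

$$a=A(\Delta)/|\Delta|,\qquad v=B(\Delta)/|\Delta|,\qquad h_j(M)=\Xi(\Delta)/|\Delta|.$$

Along a subsequence, the normalized occupation measure of $Y$ over $\Delta$ converges to a probability measure $\eta$ on $[0,\infty]$. By $\mathrm P(j)$, we have $\int h_j\,d\eta\le h_j(M)$. Thus $\eta$ has no mass at infinity and $\int y^{1/j}d\eta\le M^{1/j}$.

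Place mass $x^{-j-1}/|\Delta|$ at the value $Y(t-)$ for each entry into line $b$ during $\Delta$. Let $\xi$ be a subsequential limit of these measures on $[0,\infty]$. Its total mass is $a$.

Sum the inequality $2\theta\ge2x^{-j}g(Y)-(2x^{-j}g(Y)-2\theta)^+$ over those entries and use (R3). This gives

$$v\ge2\int g\,d\xi-\int g^2\,d\eta.$$

By density it holds for every continuous $g\ge0$ on $[0,\infty]$. Scaling $g$ gives $\int g\,d\xi\le\sqrt v\,\|g\|_{L^2(\eta)}$. By the Riesz theorem, $\xi=u\eta$ for some $u\ge0$ with $\int u^2d\eta\le v$.

Now let $g\in\mathcal G$ have compact support, so that $G$ is bounded and nondecreasing. Compare the actual change in $G(Y)$ over $\Delta$, which is $O(1)$, with the left side of (R4).

- A tick that removes nobody from $I'$ can only raise the actual change.
- An entry into line $b$ lowers it by $x^{-j}g(Y)+O(x^{-2j})$.
- Each of the $o(x^{j+1})$ events counted by $D_I$ lowers it by at most $O(x^{-j})$.

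Dividing by $x$ gives $\int g'\,d\eta\le\int gu\,d\eta$. By density, Lemma B1(b) applies. So $(a,v,M)$ satisfies (B1) and $a^2\le v$.

The last inequality says that $A(\Delta)^2\le|\Delta|B(\Delta)$. By Cauchy–Schwarz, $A$ is therefore absolutely continuous. Let $a(t)$, $v(t)$, and $h_j(M(t))$ be the densities of the absolutely continuous parts of $A$, $B$, and $\Xi$. By Lebesgue differentiation, they satisfy (B1) and $0<a(t)^2\le v(t)$ almost everywhere.

*Step 5: The cost of the long line.* For almost every $t$, line $b$ holds at least its latest $(q-o(1))x^{j+1}$ entrants. Hence

$$\liminf\frac{H_b(t)}x\ge\Psi(t):=\int_0^tv(t')\,\mathbb 1\{A(t',t]<q\}\,dt'.$$

By Fatou's lemma, the limiting total cost is at least $\int_0^L[h_j(M)+\Psi]\,dt$. In particular, some $t_1\in(L-1,L)$ has $\Psi(t_1)\le Lh_{j+1}(q)$.

On $[1,t_1]$, change variables to $z=A[1,t]\in[0,Z]$. Put $\tau=1/a$ and $\vartheta=\lambda v/a$. Both are integrable in $z$, and $\vartheta\tau\ge\lambda$, so their logarithms are integrable too. Using $\vartheta(z')\tau(z)\ge1+\ln\vartheta(z')+\ln\tau(z)$, we get

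$$\begin{aligned}\int_1^{t_1}\Psi\,dt&\ge\frac1\lambda\int_0^Z\!\!\int_{(z-q)^+}^z\vartheta(z')\tau(z)\,dz'\,dz\\&\ge\frac1\lambda\int_0^Z\Big[\big(q\wedge(Z-z)\big)(1+\ln\vartheta)+(q\wedge z)\ln\tau\Big]dz.\end{aligned}$$

Replacing both weights by $q$ increases the last expression by at most

$$\frac q\lambda\Big[\int_{(Z-q)^+}^Z(1+\ln^+\vartheta)\,dz+\int_0^{q\wedge Z}\ln^+\tau\,dz\Big].$$

We have $\int_{(Z-q)^+}^Z\vartheta\,dz\le\Psi(t_1)\le Lh_{j+1}(q)$ and $\int_0^Z\tau\,dz\le L$. Since $\ln^+y\le\ln L+y/L$, the increase is at most $C_{j,q}\ln L$.

Finally, (B1) gives

$$\frac q\lambda\int_0^Z\big(1+\ln(\vartheta\tau)\big)\,dz=q\int_1^{t_1}\frac a\lambda\Big(1+\ln\frac{\lambda v}{a^2}\Big)dt\ge\int_1^{t_1}\frac{q\sigma_j}{M}\,dt.$$

By (2), the limiting total cost is therefore at least

$$\int_1^{t_1}\Big[h_j(M)+\frac{q\sigma_j}M\Big]dt-C_{j,q}\ln L\ \ge\ (L-2)h_{j+1}(q)-C_{j,q}\ln L.$$

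Dividing by $L$ proves $\mathrm W(j+1)$ and completes the induction. $\square$
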